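\documentclass[12pt]{article}

\usepackage{mathtools,amsmath,amsthm,amssymb}
\usepackage{mathpazo}
\usepackage{enumitem}
\usepackage[top=2cm,bottom=2cm,left=2.2cm,right=2.2cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\setlist[enumerate]{label={\rm(\roman*)}}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\sss}{\mathbb{S}}
\newcommand{\nnn}{{n\in\NN}}
\newcommand{\kkk}{{k\in\NN}}
\newcommand{\zb}{\bar{z}}
\newcommand{\wto}{\rightharpoonup}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\menge}[2]{\big\{#1~\big|~#2\big\}}
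\newcommand{\clu}[1]{\mathcal{C}\big(#1\big)}
\newcommand{\cconv}{\overline{\operatorname{conv}}\,}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\Prox}{Prox}
\DeclareMathOperator{\Argmin}{Argmin}
\DeclareMathOperator{\Id}{Id}

\begin{document}

\title{\sffamily Directional asymptotics of Fej\'er monotone sequences\\
without strong convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
If a sequence is Fej\'er monotone with respect to a closed convex set $Z$ and
converges strongly to $\zb$, then the weak cluster points of its normalized steps
are known to lie in the polar cone of $Z-\zb$.
We remove the assumption of strong convergence. If $x_n\wto\zb$ and
$\rho=\lim\|x_n-\zb\|$, then every such cluster point $u$ satisfies
$\sigma_{Z-\zb}(u)\leq\rho\sqrt{1-\|u\|^2}$.
For all $Z$, $\zb$ and $\rho$, we then give a necessary and sufficient condition for a
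set to be the set of these cluster points.
We also show that the bound is optimal for the proximal point algorithm, and we
determine the cluster sets of that algorithm in finite-dimensional spaces.
\end{abstract}

\section{Introduction}

Many algorithms of convex optimization generate Fej\'er monotone sequences
\cite[Chapter~5]{BC}, and one may ask from which directions such a sequence approaches
its limit. Rockafellar \cite[Theorem~2.3]{Rock} proved that, in finite dimensions,
proximal point iterates arrive along normals to the solution set.
Bauschke, Krishan Lal, and Wang \cite[Theorem~3.1]{BKW} traced this to Fej\'er
monotonicity. Suppose that a sequence $(x_n)_\nnn$ in a Hilbert space is Fej\'er monotone
with respect to $Z$ and converges \emph{strongly} to $\zb$, with
$x_{n+1}\neq x_n\neq\zb$. They showed that all weak cluster points of
\begin{equation}\label{e:uv}
u_n:=\frac{x_n-x_{n+1}}{\|x_n-x_{n+1}\|}
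\qquad\text{and}\qquad
v_n:=\frac{x_n-\zb}{\|x_n-\zb\|}
\end{equation}
then belong to the polar cone $(Z-\zb)^\ominus$.
Arakcheev and Bauschke \cite[Theorem~5.5]{AB} extended this inclusion to the Fej\'er*
monotone sequences of Behling et al.\ \cite{Behling}, again assuming strong convergence.
In infinite dimensions, however, the standard algorithms may converge only weakly
\cite{GL,Guler,Hundal}.

This paper covers weakly convergent sequences, and it replaces the inclusion by a
characterization. The governing quantity is $\rho:=\lim\|x_n-\zb\|$.
For Fej\'er* monotone sequences we prove a bound in terms of $\rho$
(Theorem~\ref{t:bound}); the two theorems just quoted are its case $\rho=0$.
When $\rho>0$, the directions obey a second restriction, which is a balance condition
(Theorem~\ref{t:balance}). Our main result (Theorem~\ref{t:main}) identifies all sets that
occur as the cluster set of $(u_n)_\nnn$ for a Fej\'er monotone sequence with given
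$Z$, $\zb$ and $\rho$. One consequence is that, for $\zb\in Z$, strong convergence can be
replaced by weak convergence in \cite[Theorem~3.1]{BKW} if and only if $Z-\zb$ is a cone or
the affine hull of $Z$ has finite codimension.

Section~\ref{sec:aux} collects the tools we need, and Section~\ref{sec:main} contains the
main results. In Section~\ref{sec:prox}, we show that the proximal point algorithm attains
our bound. Section~\ref{sec:finite} returns to Rockafellar's finite-dimensional setting and
characterizes the cluster sets of the exact algorithm there.

Our terminology is that of \cite{BC}. In all that follows,
\[
\boxed{\text{$X$ is a real Hilbert space with closed unit ball $\BB$ and unit sphere $\sss$,}}
\]
and $\NN=\{0,1,\ldots\}$. The arrows $\to$ and $\wto$ indicate strong and weak convergence,
and $\clu{(a_n)_\nnn}$ is the set of weak limits of subsequences of $(a_n)_\nnn$.
Whenever the vectors in \eqref{e:uv} are defined, we abbreviate
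\[
\boxed{U:=\clu{(u_n)_\nnn}\quad\text{and}\quad V:=\clu{(v_n)_\nnn}.}
\]
Let $\varnothing\neq Z\subseteq X$. A sequence $(x_n)_\nnn$ is \emph{Fej\'er monotone} with
respect to $Z$ if $\|x_{n+1}-z\|\leq\|x_n-z\|$ for all $z\in Z$ and $\nnn$. It is
\emph{Fej\'er* monotone} if, for each $z\in Z$, this inequality holds from some index on,
where the index may depend on $z$. We write $\sigma_Z(u):=\sup_{z\in Z}\scal{z}{u}$,
$Z^\ominus:=\menge{u}{\sigma_Z(u)\leq0}$, and $N_Z(z):=(Z-z)^\ominus$ for $z\in Z$. We set
\[
\codim Z:=\dim\big(X/\spn(Z-Z)\big).
\]
This is the \emph{algebraic} codimension of the affine hull of $Z$; no closure is taken.
The orthogonal projector onto a closed subspace $F$ is $P_F$, the resolvent of a monotone
operator $A$ is $J_A:=(\Id+A)^{-1}$, and $\Prox_f:=J_{\partial f}$.
The standard basis of $\ell^2=\ell^2(\NN)$ is $(b_k)_\kkk$.

\section{Auxiliary results}\label{sec:aux}

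For $x,y,z$ in $X$, we have
\begin{equation}\label{e:mid}
\|x-z\|^2-\|y-z\|^2=2\scal{x-y}{\tfrac12(x+y)-z}.
\end{equation}
Hence $(x_n)_\nnn$ is Fej\'er monotone with respect to $Z$ if and only if
\begin{equation}\label{e:fejer}
(\forall\nnn)\quad
\sigma_Z(x_n-x_{n+1})\leq\tfrac12\big(\|x_n\|^2-\|x_{n+1}\|^2\big).
\end{equation}
The first two lemmas are elementary.

\begin{lemma}\label{l:cluster}
The set of weak cluster points of a bounded sequence is nonempty, separable, and weakly
compact. Conversely, every set $C\subseteq X$ with these three properties equals
$\clu{(q_k)_\kkk}$ for some sequence $(q_k)_\kkk$ in $C$.
\end{lemma}
\begin{proof}
A bounded sequence lies in a closed ball of a separable closed subspace, and such a ball is
compact and metrizable in the weak topology. This gives the first assertion. For the second,
let $(q_k)_\kkk$ run through a countable dense subset of $C$, visiting each of its points
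infinitely often.
\end{proof}

\begin{lemma}\label{l:cs}
Suppose that $a_k\wto0$, that $\varlimsup\|a_k\|\leq\rho$, and that $(w_k)_\kkk$ is a sequence
in $\sss$ with $w_k\wto u$. Then $\varlimsup|\scal{w_k}{a_k}|\leq\rho\sqrt{1-\|u\|^2}$.
\end{lemma}
\begin{proof}
We have $|\scal{w_k}{a_k}|\leq\|w_k-u\|\|a_k\|+|\scal{u}{a_k}|$. Here
$\|w_k-u\|^2\to1-\|u\|^2$ and $\scal{u}{a_k}\to0$.
\end{proof}

In the rest of this section, $Z$ is a nonempty closed convex subset of $X$.
We fix $z_0\in Z$ and define a weakly compact set and a continuous seminorm by
\[
W:=(Z-z_0)\cap\BB\qquad\text{and}\qquad\omega(h):=\sup_{w\in W}|\scal{w}{h}|.
\]

\begin{lemma}\label{l:codim}
The following are equivalent:
\begin{enumerate}
\item\label{i:c1} $\codim Z=\infty$.
\item\label{i:c2} There is an orthonormal sequence $(e_k)_\kkk$ with $\omega(e_k)\to0$.
\item\label{i:c3} There is a sequence $(e_k)_\kkk$ in $\sss$ with $e_k\wto0$ and
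$\omega(e_k)\to0$.
\end{enumerate}
\end{lemma}
\begin{proof}
The set $Q:=W-W$ is convex, symmetric, and weakly compact. Since $0\in W$, we have
$\omega\leq\sigma_Q\leq2\omega$ and $Y:=\spn(Z-Z)=\bigcup_{k\geq1}kQ$.

\ref{i:c1}$\Rightarrow$\ref{i:c2}:
Let $F$ be a finite-dimensional subspace, and suppose that $\omega\geq\delta>0$ on
$\sss\cap F^\perp$. On $F^\perp$, the support function of the closed convex set
$P_{F^\perp}Q$ is then at least $\delta\|\cdot\|$, so this set contains
$\delta\BB\cap F^\perp$. Thus $P_{F^\perp}Y=F^\perp$ and $X=Y+F$, contrary to \ref{i:c1}.
Hence $\inf\omega(\sss\cap F^\perp)=0$ for every such $F$, and the $e_k$ can be chosen
inductively.

\ref{i:c2}$\Rightarrow$\ref{i:c3}: Clear.

\ref{i:c3}$\Rightarrow$\ref{i:c1}:
Suppose that $X=Y+F$ with $F$ finite-dimensional. Then $Q+(\BB\cap F)$ is closed, convex,
symmetric, and absorbing. By Baire's theorem, it contains $\delta\BB$ for some $\delta>0$.
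Comparing support functions gives the contradiction
$\delta\leq2\omega(e_k)+\|P_Fe_k\|\to0$.
\end{proof}

\begin{lemma}\label{l:dini}
If some sequence is Fej\'er monotone with respect to $Z$ and converges weakly but not
strongly, then $\codim Z=\infty$.
\end{lemma}
\begin{proof}
Let $x_n\wto\zb$ be such a sequence, and consider the weakly continuous functions
\[
\varphi_n(z):=\|x_n-z\|^2-\|\zb-z\|^2=\|x_n-\zb\|^2-2\scal{x_n-\zb}{z-\zb}.
\]
For $z\in Z$, the sequence $(\varphi_n(z))_\nnn$ is decreasing and bounded below. Hence
$\rho:=\lim\|x_n-\zb\|$ exists, $\rho>0$, and $\varphi_n(z)\downarrow\rho^2$.
By Dini's theorem, the convergence is uniform on the weakly compact set $z_0+W$.
As $2\scal{x_n-\zb}{w}=\varphi_n(z_0)-\varphi_n(z_0+w)$, we obtain $\omega(x_n-\zb)\to0$.
So a tail of $(x_n-\zb)_\nnn$, once normalized, satisfies Lemma~\ref{l:codim}\ref{i:c3}.
\end{proof}

The formula for the conjugate of a sum, applied to two indicator functions, gives the
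following.

\begin{fact}\label{f:sum}
{\rm(See \cite[Theorem~15.3]{BC}.)}
If $E\subseteq X$ is closed and convex, $0\in E$, and $h\in X$, then
$\sigma_{E\cap\BB}(h)=\min_{g\in X}\big(\sigma_E(h+g)+\|g\|\big)$.
\end{fact}

The next lemma is the key to our constructions. A set of infinite codimension may have dense
affine hull. Nevertheless, we may work as though infinitely many directions orthogonal to it
were available.

\begin{lemma}[{\bf transfer}]\label{l:transfer}
Suppose that $\codim Z=\infty$. Let $\tilde x_n=(y_n,\xi_n)$ form a bounded sequence in
$X\oplus\ell^2$ such that $y_n\to0$ and $d_n:=\|\tilde x_n-\tilde x_{n+1}\|>0$ for all $n$.
Assume that, for each $k$, we have $\scal{\xi_n}{b_k}=0$ for all but finitely many $n$.
Let $(\varepsilon_n)_\nnn$ be positive numbers. Then there is a sequence $(x_n)_\nnn$ in $X$
with $x_n\wto0$ such that the following hold:
\begin{enumerate}
\item\label{i:gram}
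$|\scal{x_l}{x_m}-\scal{\tilde x_l}{\tilde x_m}|\leq\varepsilon_n$ whenever $l,m\geq n$.
\item\label{i:supp}
$\sigma_Z(x_n-x_{n+1})\leq\sigma_Z(y_n-y_{n+1})+\varepsilon_n$ for all $n$.
\item\label{i:dir}
$x_{n+1}\neq x_n$ for all $n$, and
$\dfrac{x_n-x_{n+1}}{\|x_n-x_{n+1}\|}-\dfrac{y_n-y_{n+1}}{d_n}\wto0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $M\geq1$ be an upper bound for all $\|y_n\|+\|\xi_n\|$. Choose $\eta_n\in(0,1]$ with
\[
\eta_{n+1}\leq\tfrac12\eta_n\qquad\text{and}\qquad
26M\eta_n\leq\min\{\varepsilon_n,\,2^{-n-3}d_n^2\}.
\]
Define a continuous seminorm by
\[
\nu(h):=(1+\|z_0\|)\,\omega(h)+|\scal{z_0}{h}|+\sup_{m\in\NN}|\scal{y_m}{h}|,
\]
and take $(e_k)_\kkk$ from Lemma~\ref{l:codim}\ref{i:c2}. Since $e_k\wto0$ and
$\{y_m\}_{m\in\NN}$ is relatively compact, $\nu(e_k)\to0$. After passing to a subsequence of
$(e_k)_\kkk$, we may assume that
\[
(\forall k,n\in\NN)\quad|\scal{\xi_n}{b_k}|\,\nu(e_k)\leq2^{-k-1}\eta_n,
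\]
because for each $k$ only finitely many of these conditions are nontrivial.
Let $S\colon\ell^2\to X$ be the linear isometry with $Sb_k=e_k$. Then
$\nu(S\xi_n)\leq\eta_n$, and so $h_n:=S(\xi_n-\xi_{n+1})$ satisfies $\nu(h_n)\leq2\eta_n$.

Fact~\ref{f:sum} provides $g_n\in X$ with
$\sigma_{Z-z_0}(h_n+g_n)+\|g_n\|\leq\omega(h_n)$. Both summands are nonnegative. Hence
\begin{equation}\label{e:g}
\|g_n\|\leq2\eta_n,\qquad
\sigma_Z(h_n+g_n)\leq\omega(h_n)+\scal{z_0}{h_n+g_n}\leq\nu(h_n)\leq2\eta_n.
\end{equation}
Set $G_n:=\sum_{m\geq n}g_m$ and $x_n:=y_n+S\xi_n+G_n$. Since $\|G_n\|\leq4\eta_n$ and
$\xi_n\wto0$, we have $x_n\wto0$. Moreover,
\begin{equation}\label{e:step}
x_n-x_{n+1}=(y_n-y_{n+1})+(h_n+g_n).
\end{equation}

\ref{i:gram}: The difference in question equals
\[
\scal{y_l}{S\xi_m}+\scal{S\xi_l}{y_m}+\scal{G_l}{y_m+S\xi_m}
+\scal{y_l+S\xi_l}{G_m}+\scal{G_l}{G_m}.
\]
Its absolute value is at most $2\eta_n+8M\eta_n+16\eta_n\leq26M\eta_n$.

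\ref{i:supp}: Combine \eqref{e:g} and \eqref{e:step} with the subadditivity of $\sigma_Z$.

\ref{i:dir}: The bound $26M\eta_n$ just obtained yields
$\big|\|x_n-x_{n+1}\|^2-d_n^2\big|\leq2^{-n-1}d_n^2$. Thus $x_{n+1}\neq x_n$ and
$\|x_n-x_{n+1}\|/d_n\to1$. Next, $\|g_n\|/d_n\leq2^{-n}d_n\to0$. Finally, $h_n/d_n\wto0$,
because the vectors $(\xi_n-\xi_{n+1})/d_n$ are bounded and each of their coordinates is
eventually zero. Now use \eqref{e:step}.
\end{proof}

We shall apply Lemma~\ref{l:transfer} with $\xi_n=r_n\gamma(t_n)$ and $t_n\to\infty$. Here
$\gamma\colon[0,\infty)\to\ell^2$ is the chain of quarter circles
\begin{equation}\label{e:gamma}
\gamma\big(\tfrac{k\pi}{2}+\psi\big):=(\cos\psi)\,b_k+(\sin\psi)\,b_{k+1}
\qquad\big(\kkk,\ 0\leq\psi\leq\tfrac\pi2\big).
\end{equation}
This curve of unit vectors is $1$-Lipschitz, each of its coordinates is eventually zero, and
$\gamma(t+\pi)\perp\gamma(t)$. The idea of preventing strong convergence by moving slowly
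along such a curve comes from \cite{GL,Hundal}; see also \cite{BT}.

Our last lemma turns polygonal paths into proximal point sequences. It is a polygonal
relative of the result of Durand-Cartagena and Lemenant \cite{DL} that sufficiently smooth,
strongly self-contracted curves in $\RR^n$ are gradient curves of convex functions.

\begin{lemma}\label{l:polygon}
Let $p_n\wto\zb\in Z$, and write $p_n-p_{n+1}=\ell_nw_n$, where we assume that $\ell_n>0$ and
$w_n\in\sss$. Suppose that for every $n$ there is $\delta_n>0$ such that
\begin{equation}\label{e:sep}
\big(\forall x\in Z\cup\{p_m\mid m\geq n+2\}\big)\quad\scal{w_n}{p_{n+1}-x}\geq\delta_n.
\end{equation}
Then there are a convex Lipschitz function $f\colon X\to\RR$ with $\Argmin f=Z$ and integers
$M_n\geq1$ such that the orbit of $p_0$ under $\Prox_f$ runs through the segments
$[p_0,p_1],[p_1,p_2],\ldots$, covering $[p_n,p_{n+1}]$ in $M_n$ equal steps.
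\end{lemma}
\begin{proof}
Let $R$ be the diameter of $\{p_n\}_\nnn$. Choose the $M_n$ inductively so that
$\mu_n:=\ell_n/M_n$ satisfies $\mu_0\leq1$ and
$3R\mu_{n+1}\leq\mu_n\min\{\delta_n,\ell_n\}$. Then $\mu_{n+1}\leq\mu_n/3$, and so
\[
0<\varphi_n:=\sum_{k\geq n}\mu_k\ell_k\leq2R\mu_n.
\]
The affine function $f_n(x):=\varphi_{n+1}+\mu_n\scal{w_n}{x-p_{n+1}}$ satisfies
$f_n(p_n)=\varphi_n$ and $f_n(p_{n+1})=\varphi_{n+1}$. On the set in \eqref{e:sep}, we have
$f_n\leq2R\mu_{n+1}-\mu_n\delta_n\leq0$. If $m<n$, then
$f_n(p_m)\leq3R\mu_n\leq\mu_{n-1}\ell_{n-1}\leq\varphi_m$. Altogether, $f_n\leq0$ on $Z$, and
$f_n(p_m)\leq\varphi_m$ for all $m$.

For each $y\notin Z$, take a continuous affine function $g_y$ that is positive at $y$ and
negative on $Z$. Since $p_m\wto\zb\in Z$, we have $g_y(p_m)<0$ for all large $m$. After
multiplying $g_y$ by a small positive number, we may therefore assume that $g_y$ is
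$1$-Lipschitz and that $g_y(p_m)\leq\varphi_m$ for all $m$.

Let $f$ be the pointwise supremum of $0$, all $f_n$, and all $g_y$. Then $f$ vanishes on $Z$,
is positive elsewhere, and is convex and $1$-Lipschitz. Also, $f(p_m)=\varphi_m$ for all $m$.
Thus $f$ agrees with its affine minorant $f_n$ at $p_n$ and $p_{n+1}$, and hence on
$[p_n,p_{n+1}]$. For $x$ in this segment we conclude that $\mu_nw_n\in\partial f(x)$, that is,
$\Prox_f(x+\mu_nw_n)=x$.
\end{proof}

\section{Directional asymptotics under weak convergence}\label{sec:main}

Given a nonempty set $Z\subseteq X$, a point $\zb\in X$, and $\rho\geq0$, we define
\[
\boxed{
\begin{aligned}
K_\rho&:=\menge{u\in\BB}{\sigma_{Z-\zb}(u)\leq\rho\sqrt{1-\|u\|^2}},\\
L_\rho&:=K_\rho\cap(-K_\rho)\cap(Z-Z)^\perp,\\
D&:=\menge{u\in X}{w_k\wto u\text{ and }\varlimsup\sigma_{Z-\zb}(w_k)\leq0
\text{ for some $(w_k)_\kkk$ in $\sss$}}.
\end{aligned}}
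\]
Note that $K_0=\BB\cap(Z-\zb)^\ominus$, and that $D\subseteq K_0$ by weak lower
semicontinuity. If $\zb\in Z$, then $L_\rho$ is simply $\BB\cap(Z-Z)^\perp$.

Our first theorem does not require the full sequence to converge in any sense.

\begin{theorem}\label{t:bound}
Let $(x_n)_\nnn$ be Fej\'er* monotone with respect to a nonempty set $Z$, and let
$(x_{n_k})_\kkk$ be a subsequence with $x_{n_k}\wto\zb\in X$. Then
$\rho:=\lim\|x_{n_k}-\zb\|$ exists, and the following hold:
\begin{enumerate}
\item\label{i:b1} If $m_k>n_k$ and $x_{m_k}\neq x_{n_k}$ for all $k$, then
$\displaystyle
\mathcal{C}\bigg(\Big(\frac{x_{n_k}-x_{m_k}}{\|x_{n_k}-x_{m_k}\|}\Big)_\kkk\bigg)
\subseteq K_\rho$.
\item\label{i:b2} If $x_{n_k}\neq\zb$ for all $k$, then $\clu{(v_{n_k})_\kkk}\subseteq K_0$,
and this cluster set is $\{0\}$ when $\rho>0$.
\end{enumerate}
In particular, every strong cluster point of the sequence in \ref{i:b1} lies in
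$(Z-\zb)^\ominus$, whatever the value of $\rho$.
\end{theorem}
\begin{proof}
Let $z\in Z$. The sequence $(\|x_n-z\|)_\nnn$ is eventually decreasing, hence convergent.
Therefore
\[
\|x_{n_k}-\zb\|^2=\|x_{n_k}-z\|^2-\|\zb-z\|^2-2\scal{x_{n_k}-\zb}{\zb-z}
\]
converges as well. Next, let $x\neq y$ and $w:=(x-y)/\|x-y\|$. By \eqref{e:mid},
\begin{equation}\label{e:basic}
\|y-z\|\leq\|x-z\|\quad\Rightarrow\quad
\scal{w}{z-\zb}\leq\scal{w}{x-\zb}-\tfrac12\|x-y\|\leq\scal{w}{x-\zb}.
\end{equation}

\ref{i:b1}: Let $w_k$ denote the quotient, and let $w_k\wto u$ along a subsequence. For large
$k$, \eqref{e:basic} gives $\scal{w_k}{z-\zb}\leq\scal{w_k}{x_{n_k}-\zb}$. By
Lemma~\ref{l:cs}, $\scal{u}{z-\zb}\leq\rho\sqrt{1-\|u\|^2}$. As $z\in Z$ was arbitrary,
$u\in K_\rho$.

\ref{i:b2}: If $\rho>0$, then $v_{n_k}\wto0\in K_0$. Suppose that $\rho=0$. For large $k$, we
have $\|\zb-z\|=\lim_n\|x_n-z\|\leq\|x_{n_k}-z\|$. So \eqref{e:basic} with $y=\zb$ gives
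$\scal{v_{n_k}}{z-\zb}\leq\|x_{n_k}-\zb\|\to0$.

The last assertion holds because $\sss\cap K_\rho\subseteq(Z-\zb)^\ominus$.
\end{proof}

Theorem~\ref{t:bound} restricts each cluster point separately. For trajectories of infinite
length, there is also a restriction on the cluster set as a whole.

\begin{theorem}[{\bf balance}]\label{t:balance}
Let $(x_n)_\nnn$ be Fej\'er* monotone with respect to a nonempty set $Z$. Suppose that
$x_n\wto\zb$ and that $x_{n+1}\neq x_n$ for all $n$, and set $\rho:=\lim\|x_n-\zb\|$.
If $\sum_n\|x_n-x_{n+1}\|=\infty$, which is automatic when $\rho>0$, then
\[
0\in\cconv(U\cap L_\rho).
\]
\end{theorem}
\begin{proof}
A trajectory of finite length converges strongly, which explains the clause about $\rho>0$.
Fix $a\in X$. By the separation theorem, it suffices to find $u\in U\cap L_\rho$ with
$\scal{a}{u}\leq0$.

Set $d_n:=\|x_n-x_{n+1}\|$, $c_n:=\frac12(x_n+x_{n+1})$, and
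$\Delta_n(z):=\scal{u_n}{c_n-z}$. By \eqref{e:mid},
\[
2d_n\Delta_n(z)=\|x_n-z\|^2-\|x_{n+1}-z\|^2.
\]
So for each $z\in Z$, we have $\Delta_n(z)\geq0$ eventually. Let $P$ be the projector onto the
closed span of $\{u_n\}_\nnn$. Then $|\Delta_n(z)-\Delta_n(z')|\leq\|Pz-Pz'\|$. As this span
is separable, there are $z_1,z_2,\ldots$ in $Z$ such that $\{Pz_i\}_{i\geq1}$ is dense in
$P(Z)$.

For each $j\geq1$, the series
\[
\sum_nd_n\Big(\scal{a}{u_n}+j\sum_{i=1}^j\Delta_n(z_i)\Big)
\]
telescopes, so its partial sums are bounded. Since $\sum_nd_n=\infty$, the expression in
parentheses is at most $1/j$ for infinitely many $n$. Choose such indices $n_1<n_2<\cdots$,
so large that $\Delta_{n_j}(z_i)\geq0$ for $i\leq j$. Then
\[
\scal{a}{u_{n_j}}\leq\frac1j
\qquad\text{and}\qquad
0\leq\Delta_{n_j}(z_i)\leq\frac{1+\|a\|}{j}\quad(i\leq j).
\]
By density, $\Delta_{n_j}(z)\to0$ for every $z\in Z$. Passing to a subsequence, we may assume
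that $u_{n_j}\wto u\in U$. Then $\scal{a}{u}\leq0$ and
\[
(\forall z\in Z)\quad\scal{u}{z-\zb}=\lim_{j\to\infty}\scal{u_{n_j}}{c_{n_j}-\zb}.
\]
The right side does not depend on $z$, so $u\in(Z-Z)^\perp$. By Lemma~\ref{l:cs}, its
absolute value is at most $\rho\sqrt{1-\|u\|^2}$, so $\pm u\in K_\rho$. Hence $u\in L_\rho$.
\end{proof}

We now come to the characterization. Call $(x_n)_\nnn$ a \emph{$(Z,\zb,\rho)$-sequence} if it
is Fej\'er monotone with respect to $Z$ and
\[
x_n\wto\zb,\qquad\|x_n-\zb\|\to\rho,\qquad(\forall\nnn)\ \ x_{n+1}\neq x_n\neq\zb.
\]
By Theorem~\ref{t:bound}, the existence of the limit $\rho$ is not an additional assumption.

\begin{theorem}[{\bf main result}]\label{t:main}
Let $Z$ be a nonempty closed convex subset of $X$, let $\zb\in X$, let $\rho\geq0$, and let
$C\subseteq X$. There is a $(Z,\zb,\rho)$-sequence with $U=C$ if and only if $C$ is nonempty,
separable, and weakly compact, and one of the following holds:
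\begin{enumerate}
\item\label{i:m0} $\rho=0$ and $C\subseteq D$.
\item\label{i:m1} $\rho>0$, $\codim Z=\infty$, $C\subseteq K_\rho$, and
$0\in\cconv(C\cap L_\rho)$.
\end{enumerate}
If $\rho>0$, then always $V=\{0\}$. If $\rho=0$, then always $V\subseteq D$, and the sequence
can be chosen so that $U=V=C$.
\end{theorem}
\begin{proof}
``$\Rightarrow$'': The topological properties of $U$ come from Lemma~\ref{l:cluster}.
If $\rho>0$, then \ref{i:m1} and $V=\{0\}$ follow from Lemma~\ref{l:dini} and
Theorems~\ref{t:bound} and~\ref{t:balance}. If $\rho=0$, we argue as in \cite{BKW}.
The premise of \eqref{e:basic} holds for $x=x_n$, $y\in\{x_{n+1},\zb\}$, and every $z\in Z$.
Hence $\sigma_{Z-\zb}(u_n)$ and $\sigma_{Z-\zb}(v_n)$ are at most $\|x_n-\zb\|\to0$, and so
$U\cup V\subseteq D$.

``$\Leftarrow$'': After a translation, $\zb=0$. By Lemma~\ref{l:cluster}, there is a sequence
$(q_k)_\kkk$ in $C$ whose cluster set is $C$.

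\smallskip\noindent
\emph{Case 1: \ref{i:m0} holds.}
Set $d_n:=5^{-n^2}$, so that $\sum_{m>n}d_m\leq\frac54d_{n+1}\leq\frac14d_n$.
For each $n$, take a sequence in $\sss$ witnessing $q_n\in D$. The closed span of all these
sequences is separable and contains every $q_n$; let $\{a_i\}_{i\in\NN}$ be dense in it. From
the $n$th sequence, select a term $w_n$ such that
\[
\sigma_Z(w_n)\leq\tfrac14d_n\qquad\text{and}\qquad
|\scal{w_n-q_n}{a_i}|\leq2^{-n}\quad(i\leq n).
\]
Then $w_n-q_n\wto0$. Set $x_n:=\sum_{m\geq n}d_mw_m$. Then $x_n\to0$ and $u_n=w_n$, so $U=C$.
The sequence satisfies \eqref{e:fejer} because
\[
\tfrac12\big(\|x_n\|^2-\|x_{n+1}\|^2\big)
=\tfrac12d_n^2+d_n\scal{w_n}{x_{n+1}}\geq\tfrac14d_n^2\geq\sigma_Z(x_n-x_{n+1}).
\]
Finally, $\|x_n/d_n-w_n\|\leq\frac54d_{n+1}/d_n$, which is at most $\frac14$ and tends to $0$.
Hence $x_n\neq0$ and $v_n-w_n\to0$, and so $V=C$.

\smallskip\noindent
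\emph{Case 2: \ref{i:m1} holds.}
Replacing $Z$ by $Z/\rho$, we may assume that $\rho=1$. Fix $z_0\in Z$. We first construct a
sequence in $X\oplus\ell^2$, and then move it to $X$.

\emph{Step 1: directions and step lengths.}
Call a pair $(a,\beta)\in C\times\RR$ \emph{good} if
\[
\sigma_Z(a)\leq\beta\qquad\text{and}\qquad\|a\|^2+\beta^2\leq1.
\]
The pair $(a,\sqrt{1-\|a\|^2})$ is good for every $a\in C$, and $(a,\scal{a}{z_0})$ is good
for every $a\in C\cap L_1$.

Let $k\geq1$. By \ref{i:m1}, there are convex combinations of points of $C\cap L_1$ with
rational coefficients and arbitrarily small norm. The map $a\mapsto(a,\scal{a}{z_0})$ is
linear and continuous. So there is a list of $M_k$ good pairs, with repetitions allowed,
whose arithmetic mean has norm at most $2^{-k}$ in $X\oplus\RR$. Form the \emph{$k$th block}
by running through this list $2^k$ times, giving each entry the weight $2^{-k}/M_k$, and then
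appending $(q_k,\sqrt{1-\|q_k\|^2})$ with weight $2^{-k}$.

The total weight of this block lies in $[1,2]$. The weighted sum over any initial part of the
block has norm at most $2\cdot2^{-k}$. Indeed, each of the at most $2^k$ complete runs
contributes at most $4^{-k}$, and the remaining entries have total weight at most $2^{-k}$.

Concatenating the blocks, we obtain good pairs $(a_n,\beta_n)$ with weights $d_n$. Let $k(n)$
be the number of the block containing the index $n$, and set $\theta_n:=\sqrt{1-1/k(n)}$.
Note that $d_n\leq2^{-k(n)}$, that $\clu{(a_n)_\nnn}=C$, and that $\theta_n$ is constant on
each block. By the preceding paragraph, the series
\[
y_n:=\sum_{m\geq n}d_m\theta_ma_m\qquad\text{and}\qquad
\alpha_n:=\sum_{m\geq n}d_m\big(\theta_m\beta_m+2^{-k(m)}\big)
\]
converge, and $\|y_n\|+|\alpha_n|=O(2^{-k(n)})$.

\emph{Step 2: a sequence in $X\oplus\ell^2$.}
For large $n$, we may define $r_n:=\sqrt{1+2\alpha_n-\|y_n\|^2}$. Then $r_n=1+O(2^{-k(n)})$
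and
\[
\frac{r_n-r_{n+1}}{d_n}
=\frac{2\theta_n\beta_n+2\cdot2^{-k(n)}-\theta_n\scal{a_n}{y_n+y_{n+1}}}{r_n+r_{n+1}}
=\theta_n\beta_n+O(2^{-k(n)}).
\]
Since $\|a_n\|^2+\beta_n^2\leq1$, it follows that
\[
\lambda_n:=1-\theta_n^2\|a_n\|^2-\frac{(r_n-r_{n+1})^2}{d_n^2}
\geq\frac{1}{k(n)}-O(2^{-k(n)}).
\]
After discarding finitely many indices and relabeling, we thus have $\frac12\leq r_n\leq2$ and
$1/(2k(n))\leq\lambda_n\leq1$ for all $n$. Consequently,
\[
c_n:=d_n\sqrt{\frac{\lambda_n}{r_nr_{n+1}}}
\qquad\text{satisfies}\qquad
\frac{d_n}{\sqrt{8k(n)}}\leq c_n\leq2d_n\leq1.
\]
Every complete block has weight at least $1$, so $\sum_nc_n=\infty$.

Recall the curve \eqref{e:gamma}, and set $t_0:=0$. By the intermediate value theorem, we can
choose $t_{n+1}\in[t_n,t_n+\pi]$ with $\|\gamma(t_{n+1})-\gamma(t_n)\|=c_n$. Then
$t_{n+1}-t_n\geq c_n$, whence $t_n\to\infty$. The points
$\tilde x_n:=(y_n,r_n\gamma(t_n))$ satisfy $\|\tilde x_n\|^2=1+2\alpha_n$ and
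\[
\|\tilde x_n-\tilde x_{n+1}\|^2
=d_n^2\theta_n^2\|a_n\|^2+(r_n-r_{n+1})^2+r_nr_{n+1}c_n^2=d_n^2.
\]
With $\varepsilon_n:=\frac12d_n2^{-k(n)}\leq\frac18$, the inequality
$\sigma_Z(a_n)\leq\beta_n$ gives
\begin{equation}\label{e:slack}
\tfrac12\big(\|\tilde x_n\|^2-\|\tilde x_{n+1}\|^2\big)
=d_n\theta_n\beta_n+2\varepsilon_n\geq\sigma_Z(y_n-y_{n+1})+2\varepsilon_n.
\end{equation}

\emph{Step 3: return to $X$.}
Let $x_n\wto0$ be the sequence provided by Lemma~\ref{l:transfer}. Items \ref{i:supp} and
\ref{i:gram} of that lemma, together with \eqref{e:slack}, yield
\[
\sigma_Z(x_n-x_{n+1})
\leq\tfrac12\big(\|\tilde x_n\|^2-\|\tilde x_{n+1}\|^2\big)-\varepsilon_n
\leq\tfrac12\big(\|x_n\|^2-\|x_{n+1}\|^2\big).
\]
This is \eqref{e:fejer}. Item \ref{i:gram} also shows that $\|x_n\|\to1$ and that
$\|x_n\|^2\geq r_n^2-\varepsilon_n>0$. By item \ref{i:dir}, $x_{n+1}\neq x_n$ and
$u_n-\theta_na_n\wto0$. Since $\theta_n\to1$, we conclude that $U=\clu{(a_n)_\nnn}=C$.
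\end{proof}

Two consequences describe the exact role of strong convergence. The first should be compared
with Raik's theorem \cite[Proposition~5.10]{BC}, by which Fej\'er monotonicity with respect to
a set with nonempty interior forces strong convergence.

\begin{corollary}\label{c:strong}
Let $Z$ be nonempty, closed, and convex. Every weakly convergent sequence that is Fej\'er
monotone with respect to $Z$ converges strongly if and only if $\codim Z<\infty$.
\end{corollary}
\begin{proof}
Combine Lemma~\ref{l:dini} with Theorem~\ref{t:main} for $\rho=1$ and $C=\{0\}$.
\end{proof}

\begin{corollary}[{\bf when weak convergence suffices}]\label{c:cone}
Let $Z$ be closed and convex, and let $\zb\in Z$. The following are equivalent:
\begin{enumerate}
\item\label{i:k1} $U\cup V\subseteq N_Z(\zb)$ for every $\rho\geq0$ and every
$(Z,\zb,\rho)$-sequence.
\item\label{i:k2} $\codim Z<\infty$, or $Z-\zb$ is a cone.
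\end{enumerate}
\end{corollary}
\begin{proof}
\ref{i:k2}$\Rightarrow$\ref{i:k1}: If $\codim Z<\infty$, then only $\rho=0$ occurs. If $Z-\zb$
is a cone, then $\sigma_{Z-\zb}$ takes no values other than $0$ and $+\infty$, so
$K_\rho=K_0$. In both cases, Theorem~\ref{t:bound} gives \ref{i:k1}.

\ref{i:k1}$\Rightarrow$\ref{i:k2}: Suppose that \ref{i:k2} fails. Take $h\in Z-\zb$ and
$\lambda>1$ with $\lambda h\notin Z-\zb$. Separation gives $u$ with
$0\leq\sigma_{Z-\zb}(u)<\lambda\scal{u}{h}$, and so $0<\sigma_{Z-\zb}(u)<+\infty$. After
multiplication by a small positive number, $u\in K_1\smallsetminus N_Z(\zb)$. Now apply
Theorem~\ref{t:main} with $\rho=1$ and $C=\{0,u\}$.
\end{proof}

\begin{remark}
If $X$ is finite-dimensional, then $D=\sss\cap(Z-\zb)^\ominus$. So every nonempty compact
subset of $\sss\cap(Z-\zb)^\ominus$ occurs as $U=V$, which extends the planar examples of
\cite[Section~4]{BKW}. In infinite dimensions, $D$ may contain $0$, as in
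\cite[Section~5]{BKW}, but it may also be much smaller than $K_0$. For instance, let $Z=\BB$
and $\zb\in\sss$. Then $\sigma_{Z-\zb}(w)=\frac12\|w-\zb\|^2$ for $w\in\sss$. Thus
$D=\{\zb\}$, whereas $K_0$ is the segment $[0,\zb]$.
\end{remark}

\section{Leaving the normal cone: proximal point sequences}\label{sec:prox}

One might hope that sequences generated by algorithms obey a better bound than arbitrary
Fej\'er monotone sequences. This is not so, even for the proximal point algorithm with
constant step size applied to a convex Lipschitz function.

\begin{theorem}\label{t:prox}
Let $Z$ be closed and convex with $\codim Z=\infty$, let $\zb\in Z$, and let $\rho>0$.
Let $C$ be separable and weakly compact with $0\in C\subseteq K_\rho$. Then there are a convex
Lipschitz function $f\colon X\to\RR$ with $\Argmin f=Z$ and a point $x_0\in X$ such that the
iteration $x_{n+1}:=\Prox_fx_n$ generates a $(Z,\zb,\rho)$-sequence with $U=C$.
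\end{theorem}
\begin{proof}
It suffices to find $(p_n)_\nnn$ as in Lemma~\ref{l:polygon} with $\|p_n-\zb\|\to\rho$ and
$\clu{(w_n)_\nnn}=C$. Indeed, the resulting orbit is Fej\'er monotone with respect to $Z$
because $\Prox_f$ is nonexpansive and fixes every point of $Z$. The orbit is never stationary,
so it avoids $\zb$. It converges weakly to $\zb$ and has $(p_n)_\nnn$ as a subsequence. Its
normalized steps are the $w_n$, each repeated finitely often. By translating and scaling, we
may assume in the construction of $(p_n)_\nnn$ that $\zb=0$ and $\rho=1$.

Let $(q_k)_\kkk$ be a sequence in $C$ with cluster set $C$, and set
\[
a_k:=\frac{k}{k+1}\,q_k,\qquad s_k:=\sqrt{1-\|a_k\|^2}>0,\qquad
N_k:=2^{k+4},\qquad\phi_k:=\frac{\pi}{2N_k}.
\]
Then $\sigma_Z(a_k)\leq s_k$ and $\sum_kN_k\phi_k^2=\pi^2/32<\frac12$. Choose $\tau_k>0$ such
that $\sum_k\tau_k<\frac12$ and $T_k:=\sum_{j>k}\tau_j<s_k\phi_k^2$ for all $k$.

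Divide $\NN$ into consecutive blocks, where block $k\in\NN$ has $N_k+1$ indices. For $n$ in
block $k$, prescribe
\[
(y_n-y_{n+1},\ r_n-r_{n+1},\ t_{n+1}-t_n):=
\begin{cases}
(\tau_ka_k,\ \tau_ks_k,\ 0),&\text{if $n$ is first in its block;}\\
(0,\ \phi_k^2,\ \phi_k),&\text{otherwise.}
\end{cases}
\]
Together with $y_n\to0$, $r_n\to1$, and $t_0=0$, this determines $y_n\in X$ and
$r_n,t_n\in\RR$. The $r_n$ decrease strictly and lie in $(1,2)$. During block $k$, the
parameter $t_n$ advances from $k\pi/2$ to $(k+1)\pi/2$. Set
$\tilde p_n:=(y_n,r_n\gamma(t_n))$ and $\tilde h_n:=\tilde p_n-\tilde p_{n+1}$.
We claim that the numbers
\[
\Lambda_n:=\scal{\tilde h_n}{\tilde p_{n+1}}-\sigma_Z(y_n-y_{n+1})
\qquad\text{and}\qquad
\Gamma_n:=\inf_{m\geq n+2}\scal{\tilde h_n}{\tilde p_{n+1}-\tilde p_m}
\]
are positive. Let $n$ lie in block $k$, and let $m\geq n+2$.

\smallskip\noindent
\emph{Case 1: $n$ is first in its block.}
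Then $\gamma(t_{n+1})=b_k$ and $\tilde h_n=\tau_k(a_k,s_kb_k)$. Both $\|y_{n+1}\|$ and
$\|y_{n+1}-y_m\|$ are at most $T_k$, while both $r_{n+1}-1$ and $r_{n+1}-r_m$ are at least
$\phi_k^2$. Using $\sigma_Z(a_k)\leq s_k$ and $\scal{b_k}{\gamma(t_m)}\leq1$, we obtain
\[
\min\{\Lambda_n,\Gamma_n\}\geq\tau_k(s_k\phi_k^2-T_k)>0.
\]

\noindent
\emph{Case 2: $n$ is not first in its block.}
Put $\psi:=t_{n+1}-k\pi/2\in(0,\pi/2]$, and consider the orthonormal vectors
$e:=\gamma(t_{n+1})$ and $e':=-(\sin\psi)b_k+(\cos\psi)b_{k+1}$. Since
$\gamma(t_n)=(\cos\phi_k)e-(\sin\phi_k)e'$, we have
\[
\tilde h_n=\big(0,\ \kappa e-r_n(\sin\phi_k)e'\big),
\qquad\text{where}\quad\kappa:=\phi_k^2-r_n(1-\cos\phi_k).
\]
Here $\kappa>0$ because $r_n<2$. Moreover, $\scal{e'}{\gamma(t)}\geq0$ for all
$t\geq t_{n+1}$. Indeed, this inner product equals $\sin(t-t_{n+1})$ as long as
$t\leq(k+1)\pi/2$; afterwards, $\gamma(t)$ is orthogonal to $b_k$ and has nonnegative
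coordinates. Hence $\Lambda_n=\kappa r_{n+1}>0$ and
$\Gamma_n\geq\kappa(r_{n+1}-r_{n+2})>0$. This proves the claim.

\smallskip
Apply Lemma~\ref{l:transfer} to $(\tilde p_n)_\nnn$ with
$\varepsilon_n:=\frac15\min\{\Lambda_n,\Gamma_n,2^{-n}\}$. We obtain $p_n\wto0$ with
$\|p_n\|\to1$ and $p_{n+1}\neq p_n$. For $m\geq n+2$, the lemma also gives
\begin{align*}
\scal{p_n-p_{n+1}}{p_{n+1}}-\sigma_Z(p_n-p_{n+1})&\geq\Lambda_n-3\varepsilon_n
\geq\varepsilon_n,\\
\scal{p_n-p_{n+1}}{p_{n+1}-p_m}&\geq\Gamma_n-4\varepsilon_n\geq\varepsilon_n.
\end{align*}
Thus \eqref{e:sep} holds with $\delta_n=\varepsilon_n/\ell_n$. Finally,
$(y_n-y_{n+1})/\|\tilde h_n\|$ equals $a_k$ in Case~1 and $0$ in Case~2. By
Lemma~\ref{l:transfer}\ref{i:dir}, $\clu{(w_n)_\nnn}=C\cup\{0\}=C$.
\end{proof}

For $\zb\in Z$ and $\rho>0$, Theorems~\ref{t:main} and~\ref{t:prox} show that the set
$U\cup V$ studied in \cite{BKW} ranges over the same family for proximal point sequences as
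for all Fej\'er monotone sequences.

\begin{example}
Let $X=\ell^2$, $Z=[-b_0,b_0]$, $\zb=0$, and $\rho>0$. Then $N_Z(\zb)=\{b_0\}^\perp$, while
\[
K_\rho=\menge{u\in X}{\|u\|^2+\rho^{-2}\scal{u}{b_0}^2\leq1}
\]
is an ellipsoid with nonempty interior. By Theorem~\ref{t:prox}, some proximal point sequence
with solution set $Z$ has $U=K_\rho$. Among its limiting directions are the vectors
$\pm\rho b_0/\sqrt{1+\rho^2}$, which are parallel to $Z$.
\end{example}

\section{No obtuse jumps: the finite-dimensional case}\label{sec:finite}

In finite dimensions, the cluster sets of the proximal point algorithm have exactly one
property beyond those imposed by Fej\'er monotonicity. Call a set $C\subseteq\sss$
\emph{linked} if any two of its points are the endpoints of a finite chain
$q_0,\ldots,q_m$ in $C$ with $\scal{q_i}{q_{i+1}}\geq0$ for all $i<m$.

\begin{theorem}\label{t:finite}
Suppose that $X$ is finite-dimensional. Let $Z$ be closed and convex, let $\zb\in Z$, and let
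$C\subseteq X$. The following are equivalent:
\begin{enumerate}
\item\label{i:f1} There are a maximally monotone operator $A$ with $A^{-1}(0)=Z$, numbers
$c_n>0$, and a sequence with $x_{n+1}=J_{c_nA}x_n\neq x_n$ for all $n$, such that
$x_n\to\zb$ and $U=C$.
\item\label{i:f2} Statement \ref{i:f1} holds with $c_n\equiv1$ and $A=\partial f$ for a convex
Lipschitz function $f\colon X\to\RR$.
\item\label{i:f3} $C$ is a nonempty, compact, and linked subset of $\sss\cap N_Z(\zb)$.
\end{enumerate}
\end{theorem}
\begin{proof}
\ref{i:f2}$\Rightarrow$\ref{i:f1}: Clear.

\ref{i:f1}$\Rightarrow$\ref{i:f3}:
The sequence is Fej\'er monotone with respect to $Z$. By Theorem~\ref{t:bound}, $C$ is a
nonempty compact subset of $\sss\cap N_Z(\zb)$. Set $h_n:=x_n-x_{n+1}$. Since
$h_n/c_n\in Ax_{n+1}$, monotonicity gives
$\scal{h_n/c_n-h_{n+1}/c_{n+1}}{h_{n+1}}\geq0$. Therefore
\begin{equation}\label{e:acute}
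(\forall\nnn)\quad\scal{u_n}{u_{n+1}}>0.
\end{equation}
Let $C_1$ consist of the points that can be joined by a chain to some given point of $C$, and
suppose that $C_2:=C\smallsetminus C_1$ is nonempty. All inner products between points of
$C_1$ and points of $C_2$ are negative. So the two sets are at distance at least $\sqrt2$, and
both are compact. Hence they have disjoint open neighborhoods $O_1$ and $O_2$ between which
all inner products are still negative. The sequence $(u_n)_\nnn$ eventually stays in
$O_1\cup O_2$ and visits both sets infinitely often. This contradicts \eqref{e:acute}.

\ref{i:f3}$\Rightarrow$\ref{i:f2}:
Inserting chains into the sequence from Lemma~\ref{l:cluster}, we obtain $(q_n)_\nnn$ in $C$
with cluster set $C$ and $\scal{q_n}{q_{n+1}}\geq0$ for all $n$. Define
\[
w_{2n}:=q_n\qquad\text{and}\qquad
w_{2n+1}:=\frac{q_n+2^{-n}q_{n+1}}{\|q_n+2^{-n}q_{n+1}\|}.
\]
Then $w_n\in\sss\cap N_Z(\zb)$, $\clu{(w_n)_\nnn}=C$, and
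$\kappa_n:=\scal{w_n}{w_{n+1}}\in(0,1]$. Set $\ell_0:=\ell_1:=1$ and
$\ell_{n+2}:=\kappa_n\ell_{n+1}/3$, so that
\[
\delta_n:=\kappa_n\ell_{n+1}-\sum_{j\geq n+2}\ell_j\geq\tfrac12\kappa_n\ell_{n+1}>0.
\]
The points $p_n:=\zb+\sum_{j\geq n}\ell_jw_j$ converge to $\zb$, and
$\scal{w_n}{p_{n+1}-p_m}\geq\delta_n$ for $m\geq n+2$. For $z\in Z$, we get
$\scal{w_n}{p_{n+1}-z}\geq\scal{w_n}{p_{n+1}-\zb}\geq\delta_n$.
Lemma~\ref{l:polygon} now yields \ref{i:f2}.
\end{proof}

\begin{remark}
Two finer questions are not addressed here. For $\rho=0$, Theorem~\ref{t:main} determines the
possible sets $U$, $V$, and $U\cup V$, but not the possible pairs $(U,V)$. For proximal point
sequences in infinite dimensions, we have not determined which sets $U$ occur when $\rho=0$ or
when $0\notin U$.
\end{remark}

\end{document}
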